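# Policy Smoothness and the Worst-Case Input Regret of MRAC-RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MRAC-RL controller of Guha and Annaswamy uses an adaptive inner loop to make an uncertain plant follow a policy trained in simulation. Its state error has finite energy. We show that its input error, measured against the input that reproduces the simulation exactly, need not. In continuous time, with bounded reference trajectories and no noise, the worst-case energy of this error up to time $T$ has order $T^{1/(s+1)}$ when the policy and the plant nonlinearity have $s$ bounded derivatives, and order $\log^2T$ when they are analytic. We then consider all deterministic causal controllers, under sensor noise and a matched disturbance of arbitrarily small fixed energy. No controller that leaves the policy unchanged on the unperturbed nominal plant can improve these orders. Probing improves the first order to exactly $T^{1/(s+2)}$ and does not improve the second. We determine the whole trade-off between nominal and worst-case regret up to constants. The lower bounds are proved on an inverted pendulum. The upper bounds hold for integrator chains with matched uncertainty in a known compact set; under noise they use a filtered variant of MRAC-RL.

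## I. INTRODUCTION

A policy trained by reinforcement learning (RL) is tuned to its simulator. Guha and Annaswamy [1] keep that simulator running after deployment and use model reference adaptive control (MRAC) to make the plant follow it. For a class of nonlinear plants with matched uncertainty, they prove boundedness and convergence of the state error. Their Lyapunov function also bounds the energy of that error independently of the horizon. They leave open the performance for costs that involve the input, and the benefit of added excitation.

In this paper we ask how far the guarantee extends to the input. Our benchmark is the input that would reproduce the simulated trajectory if the plant parameters were known. The answer depends on the smoothness of the trained policy.

The mechanism is as follows. Because the reference input is a state feedback, different plants can respond to it almost identically. Suppose that only a ripple of amplitude $a$ and frequency $\omega$ in the policy tells them apart. A wrong input gain then produces an input error of size $a$, but a state error of size only $a/\omega$. An input error energy of order $\omega^2$ accumulates before the state reveals the mistake. Smoothness limits $a$ in terms of $\omega$, and so limits the frequencies that matter by time $T$.

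We prove three results.

1. Without noise, MRAC-RL has regret $O(T^{1/(s+1)})$ for policies and nonlinearities with $s$ bounded derivatives, and $O(\log^2T)$ for analytic ones. On the pendulum of [1] these orders are attained for every fixed tuning. For finite $s$, a single trajectory has regret at least of order $T^{1/(s+1)}/\log^2T$ for all large $T$ (Theorems 1 and 2).
2. On the same pendulum, with finite-energy sensor noise and disturbance, the nominal regret $N_T$ and worst-case regret $W_T$ of every deterministic controller satisfy $(1+N_T)W_T^{s+1}\ge cT$ for finite $s$. In the analytic case $W_T\ge c\log^2T$ (Theorem 3).
3. A filtered version of MRAC-RL with an optional probing phase attains these bounds (Theorem 4).

### A. Related Work

*1) Reinforcement Learning:* Polderman [2] showed that the loss of identifiability under feedback obstructs adaptive optimal control. Perturbations that are invisible in closed loop underlie the $\sqrt T$ lower bound for stochastic linear-quadratic control [3], and a nearly degenerate feedback is used for the same purpose in [4]. Recent work identifies when that problem has logarithmic or square-root regret [5], [6]. We borrow the invisible direction and the two-plant argument from this literature. Those results concern discrete time and persistent random noise. Our exponents come from the attenuation of high frequencies between the input and the state.

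*2) Adaptive Control:* The closest work is the successor [7] of [1]. It treats larger plant classes, gives asymptotic statements about state, input and cost, and proves parameter convergence under persistent excitation. Gaudio et al. [8] observe that continuous-time MRAC has constant regret for a quadratic cost on the state error. In deterministic discrete time, Boffi, Tu and Slotine [9] obtain constant regret for the state and input errors together. Theorem 2 shows that this stronger property fails for continuous-time MRAC-RL. We know of no earlier result that determines the growth of the input error without excitation.

It is classical that rapidly oscillating regressors excite a dynamic error model poorly [10], [11]. Tsakalis [12] gives lower bounds based on bursting under perturbations. Our upper bounds use several standard tools: filtered regression and swapping [13], the energy inequality for gradient estimators [14], lazy projection [15], and a Bernstein inequality for polynomials.

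Section II states the problem and constructs the hard policies. Section III treats MRAC-RL, Section IV treats arbitrary controllers, and Section V concludes.

## II. PROBLEM STATEMENT

After rescaling the states and the input, the target and reference systems of [1] take the form

$$\dot x=A_0x+B[\alpha^T\zeta(x)+\lambda u+d],\qquad y=x+\nu,\tag{1}$$

$$\dot x_r=A_0x_r+B[\alpha_r^T\zeta(x_r)+u_r],\qquad u_r=\pi(x_r).\tag{2}$$

Here $A_0$ is the $n\times n$ upper shift matrix, $B=(0,\dots,0,1)^T$, and $x(0)=x_r(0)=x_0$. The known map $\zeta:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz and has linearly independent components. We have added a disturbance $d$ and sensor noise $\nu$, both of which are zero in [1] and in Section III.

We write $e=x-x_r$. The $L^2$ and supremum norms on the time interval under discussion are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\|\cdot\|_I$ is the $L^2$ norm on $I$. For an interval $I$ with center $t_I$ and half-length $\ell$, put $\chi_I(t)=1-(t-t_I)^2/\ell^2$.

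### A. The Trained Policy

Fix $M\ge2$ and $L\ge1$. For an integer $s\ge1$, call a function *$s$-regular* if its derivatives of order at most $s-1$ are bounded by $L$ and are $L$-Lipschitz on the ball $|x|\le M$. Call it *an-regular* if it extends holomorphically to the complex $1/L$-neighborhood of that ball, with modulus at most $L$. For suitable $L$, a ReLU network is 1-regular and a tanh network is an-regular. Throughout, $s\in\{1,2,\dots\}\cup\{\mathrm{an}\}$.

*Assumption A1:* The map $\zeta$ is $s$-regular. The pair $(\pi,x_0)$ belongs to the class $\Pi_s$, meaning that $\pi$ is $s$-regular and $|x_r(t)|\le M$ for all $t\ge0$.

Define $\epsilon_s(\omega)=\omega^{-s}$ for finite $s$, and $\epsilon_{\rm an}(\omega)=e^{1-\omega}$. For $t\ge1$, let $\omega_s(t)\ge1$ solve $\omega=\sqrt t\,\epsilon_s(\omega)$. For $t<1$, put $\omega_s(t)=1$. Our rates are expressed through $F_s=\omega_s^2$, which satisfies

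$$F_s(t)=t^{1/(s+1)}\quad(t\ge1),\qquad F_{\rm an}(t)\sim\tfrac14\log^2t\quad(t\to\infty).$$

### B. Modeling Uncertainty and Regret

*Assumption A2:* The unknown parameter $p=(\alpha,\lambda)$ lies in a known compact convex set $\mathcal P\subset\{\lambda>0\}$, whose interior contains $p_r=(\alpha_r,1)$.

*Assumption A3:* The perturbation $(d,\nu)$ is continuous, and its $L^2$ and supremum norms on $[0,T]$ are at most $\sigma$, where $0<\sigma\le1$.

Let $\Phi_r=(\zeta(x_r),u_r)$ and $\theta(p)=(\alpha_r-\alpha,1)/\lambda$. The *ideal input* $u^*=\theta(p)^T\Phi_r$ gives $x\equiv x_r$ when $d=0$. The *regret* is

$$R_T=\int_0^T\big(|e|^2+|u-u^*|^2\big)\,dt.$$

Subtracting (2) from (1) gives

$$\dot e_n=\alpha^T[\zeta(x)-\zeta(x_r)]+\lambda(u-u^*)+d.\tag{3}$$

Thus, on bounded trajectories, $1+R_T$ is comparable to $1+\|e\|^2+\|\dot e\|^2$. It measures how well the plant reproduces the simulated motion, acceleration included.

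A *controller* is a deterministic causal map from $y$ to $u$ for which the closed loop has a unique solution on $[0,T]$. It may depend on everything except $p$, $d$ and $\nu$. We define:

- the *nominal regret* $N_T$, the supremum of $R_T$ over $\Pi_s$ when $p=p_r$ and $d=\nu=0$;
- the *worst-case regret* $W_T\ge N_T$, the supremum of $R_T$ over everything allowed by A1–A3.

A controller with $N_T=0$ is called *transparent*. It applies the trained policy unchanged when nothing is wrong. MRAC-RL is transparent [1].

Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on $s,\zeta,M,L,\mathcal P,\alpha_r$ and the controller tuning. They do not depend on the horizon, the policy or the perturbation.

### C. Example

All lower bounds use the inverted pendulum of [1]. Here $n=m=2$, $\zeta(x)=(\sin x_1,x_2)$, and $\alpha_r$ is arbitrary. For these bounds we take $L$ larger than a constant depending on $s$, $M$ and $\alpha_r$.

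Put $\kappa=(-1,0)^T-\alpha_r$ and $p_\lambda=(\alpha_r+(1-\lambda)\kappa,\lambda)$. Then $p_\lambda\in\mathcal P$ for $\lambda$ near 1. Under $u=\kappa^T\zeta(x)+v$, the unperturbed plant $p_\lambda$ obeys

$$\dot x_2=-\sin x_1+\lambda v.\tag{4}$$

We use policies $\pi=\kappa^T\zeta+\rho$. The reference is then a frictionless pendulum forced by $\rho$, and the ideal input for $p_\lambda$ is

$$u^*_\lambda=\kappa^T\zeta(x_r)+\rho(x_r)/\lambda.\tag{5}$$

For the rest of this subsection $x$ denotes the reference state. Let $\mathcal E=\frac12x_2^2+1-\cos x_1$.

**Lemma 1:** There are $\tau,c,\eta_0>0$ with the following property. Suppose a reference trajectory satisfies $|x|\le2$, $|\mathcal E-\frac12|\le\eta_0$ and $|\rho|\le\eta_0$. Then, on every interval $I$ of length $\tau$ and for every $\omega\ge1$,

$$\int_I\chi_I\,\zeta\zeta^Tdt\succeq c\,\mathrm{Id},\qquad\int_Ix_2^4\cos^2(\omega x_1)\,dt\ge c.$$

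*Proof:* Let $\tau$ be twice the period of the unforced orbit with $\mathcal E=\frac12$. By Gronwall's inequality, as $\eta_0\to0$ the trajectory on $I$ becomes uniformly close to a time shift of that orbit. On the orbit, $\sin x_1$ and $x_2$ are linearly independent functions of time. Compactness of the set of shifts gives the first bound.

For small $\eta_0$, the interval also contains a passage from $x_1=-\frac12$ to $x_1=\frac12$ with $x_2\ge\frac12$. Since $dt=dx_1/x_2$, this passage contributes at least $\frac18\int_{-1/2}^{1/2}\cos^2(\omega x_1)\,dx_1\ge\frac1{32}$ to the second integral. ∎

Given a small function $S(x)$ and a scalar function $\iota\ge0$, define

$$\mathcal H=\mathcal E+x_2^2S,\qquad D=1+2S+x_2\partial_2S,$$

$$\rho=\frac{(D-1)\sin x_1-x_2^2\partial_1S}{D}-\iota(\mathcal H)x_2.\tag{6}$$

Then $\partial_2\mathcal H=x_2D$, and the reference obeys $\dot x_2=-\partial_1\mathcal H/D-\iota x_2$. Direct differentiation along the reference gives

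$$\dot{\mathcal H}=-\iota Dx_2^2,\qquad\rho=\dot G+h,\tag{7}$$

where $G=-x_2S$ and $h=-S\dot x_2-\iota Dx_2$.

The *ripple policy* of frequency $\omega\ge1$ is the choice

$$S=\frac a\omega\sin(\omega x_1),\qquad a=a_0\epsilon_s(\omega),\qquad\iota=0,\qquad x_0=(0,1),$$

with $a_0>0$ small. For finite $s$, the derivatives of $S$ through order $s+1$ are at most $a_0$. For $s=\mathrm{an}$, both $S$ and $\partial_1S$ are at most $3a_0$ on $|\mathrm{Im}\,x_1|\le1$. Hence $\pi$ is $s$-regular, uniformly in $\omega$.

By (7), $\mathcal H\equiv\frac12$, which keeps $|x|<2$. So $(\pi,x_0)\in\Pi_s$, and Lemma 1 applies when $a_0$ is small. Moreover,

$$\rho=-a\,x_2^2\cos(\omega x_1)/D+O(a/\omega).\tag{8}$$

It follows that there is $\omega_0>1$ such that, on $[0,T]$ with $T\ge\tau$ and $\omega\ge\omega_0$,

$$|G|+|h|\le Ca/\omega,\qquad\|\rho\|\ge ca\sqrt T.\tag{9}$$

These constants do not depend on $a_0$.

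## III. THE REGRET OF MRAC-RL

In this section $d=\nu=0$. Choose $\alpha_H$ so that $A_H=A_0+B\alpha_H^T$ is Hurwitz. Choose $Q,\Gamma\succ0$, and let $A_H^TP+PA_H=-Q$. We call $(\alpha_H,Q,\Gamma)$ the *tuning*. The controller of [1], started at its nominal gains, is

$$\xi=u_r-\alpha_r^T[\zeta(x)-\zeta(x_r)]+\alpha_H^Te,\qquad\Phi=(\zeta(x),\xi),$$

$$u=\hat\theta^T\Phi,\qquad\dot{\hat\theta}=-\Gamma\Phi B^TPe,\qquad\hat\theta(0)=(0,1).\tag{10}$$

With $\tilde\theta=\hat\theta-\theta(p)$, the error equation is

$$\dot e=A_He+\lambda B\tilde\theta^T\Phi.\tag{11}$$

As in [1], the function $e^TPe+\lambda\tilde\theta^T\Gamma^{-1}\tilde\theta$ has derivative $-e^TQe$. Hence all signals are uniformly bounded and $\|e\|\le C$. Also $\Phi-\Phi_r=O(|e|)$, so

$$\dot{\hat\theta}=O(|e|),\qquad u-u^*=\tilde\theta^T\Phi_r+O(|e|).\tag{12}$$

### A. Upper Bound

The following interpolation inequality converts state error bounds into input error bounds.

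**Lemma 2:** Assume A1. Work on an interval in $[0,\infty)$ of length at most $T$. Let $\vartheta$ and $g$ be absolutely continuous, and suppose that $w=\vartheta^T\Phi_r=\dot g+h$. Suppose also that, for some $\gamma\in(0,1]$,

$$|\vartheta|^2\le C_0\gamma,\qquad\|\dot\vartheta\|+\|g\|+\|h\|\le C_0.$$

Then $\|w\|^2\le CF_s(\gamma T)$, where $C$ may depend on $C_0$.

*Proof:* Let $\omega=\omega_s(\gamma T)$. We first choose a degree $k$ and a half-length $\ell\le1$ with $(k+2)/\ell\le C\omega$. They are to have the property that, on each interval $I$ of half-length $\ell$, the degree-$k$ Taylor polynomial $\mathsf P$ of $\Phi_r$ at $t_I$ satisfies $|\Phi_r-\mathsf P|\le C\epsilon_s(\omega)$.

For finite $s$, the chain rule and (2) show that $\Phi_r$ has a uniformly Lipschitz derivative of order $s-1$. We take $k=s-1$ and $\ell=1/\omega$.

For $s=\mathrm{an}$, the local existence theorem for holomorphic equations extends $\Phi_r$ boundedly to a complex disc of fixed radius $3\ell$ about each $t_I$. Cauchy's estimates bound the Taylor error by $C3^{-k}$. We take $k=\lceil\omega\rceil$.

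Let $q=\vartheta(t_I)^T\mathsf P$. The remainder

$$r=w-q=\vartheta(t_I)^T(\Phi_r-\mathsf P)+(\vartheta-\vartheta(t_I))^T\Phi_r$$

satisfies $\|r\|_I^2\le C\big(\gamma\epsilon_s(\omega)^2\ell+\|\dot\vartheta\|_I^2\big)$.

Every polynomial $q$ of degree at most $k$ satisfies

$$\|(\chi_Iq)'\|_I\le\frac{k+2}{\ell}\|\chi_I^{1/2}q\|_I.\tag{13}$$

To see this, rescale to $[-1,1]$ and expand $q=\sum_{j=1}^{k+1}c_jL_j'$, where the $L_j$ are the Legendre polynomials. Since $((1-t^2)L_j')'=-j(j+1)L_j$, the two squared norms are $\sum c_j^2j^2(j+1)^2\|L_j\|^2$ and $\sum c_j^2j(j+1)\|L_j\|^2$.

Because $\chi_I$ vanishes at the endpoints of $I$,

$$\int_I\chi_Iq^2=-\int_I(\chi_Iq)'g+\int_I\chi_Iq\,(h-r).$$

By (13), $\|\chi_I^{1/2}q\|_I\le C\omega\|g\|_I+\|h\|_I+\|r\|_I$. On the middle half $I'$ of $I$ we have $\chi_I\ge\frac34$. Therefore

$$\|w\|_{I'}^2\le C\big(\omega^2\|g\|_I^2+\|h\|_I^2+\|\dot\vartheta\|_I^2+\gamma\epsilon_s(\omega)^2\ell\big).$$

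Sum over intervals whose centers are $\ell$ apart. They have bounded overlap, and their middle halves miss a set of length at most 2, on which $w$ is bounded. Hence $\|w\|^2\le C(\omega^2+\gamma T\epsilon_s(\omega)^2)\le C\omega^2$. ∎

**Theorem 1:** Under A1 and A2, with $d=\nu=0$ and any fixed tuning, the controller (10) satisfies $R_T\le CF_s(T)$.

*Proof:* By (11), $\tilde\theta^T\Phi_r=\dot e_n/\lambda+O(|e|)$. Apply Lemma 2 with $\vartheta=\tilde\theta$, $g=e_n/\lambda$ and $\gamma=1$, and use (12). ∎

### B. Lower Bound

We next show that the adaptive law makes almost no progress on a forcing whose antiderivative is small.

**Lemma 3:** Fix a tuning and apply (10) to the pendulum $p_\lambda$. Let $\beta=1-1/\lambda$ be nonzero and sufficiently small. There is $\eta\in(0,1]$, independent of $T$, with the following property. Suppose that $T\ge\tau$, that the reference satisfies the hypotheses of Lemma 1, and that $\rho=\dot G+h$ on $[0,T]$ with $\|G\|_\infty,\|G\|,\|h\|\le\eta$. Then

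$$\|u-u^*\|\ge\tfrac12|\beta|\,\|\rho\|-C.$$

*Proof:* The initial parameter error is $\tilde\theta(0)=\beta(-\kappa,1)$, so $\tilde\theta(0)^T\Phi_r=\beta\rho$. Write

$$z=\hat\theta-\hat\theta(0)=(z_\zeta,z_\xi),\qquad\bar z=z_\zeta+z_\xi\kappa,\qquad\tilde k=\beta+z_\xi.$$

With $\zeta_r=\zeta(x_r)$, we have

$$\tilde\theta^T\Phi_r=\tilde k\rho+\bar z^T\zeta_r,\qquad\dot e=\lambda B(\tilde k\rho+\bar z^T\zeta_r)+O(|e|).\tag{14}$$

Let $X=\|e\|_\infty+\|z\|_\infty+\|e\|$. The constants below are independent of $\beta$ and $\eta$.

We first bound $\bar z$. By (12) and (14), $\bar z^T\zeta_r=\dot g_1+h_1$, where

$$g_1=e_2/\lambda-\tilde kG,\qquad h_1=\dot z_\xi G-\tilde kh+O(|e|).$$

Thus $\|g_1\|+\|h_1\|\le C(X+\eta)$. Multiply the identity by $\chi_I\zeta_r$ and integrate by parts over an interval $I$ of length $\tau$. Since $\bar z-\bar z(t_I)=O(\|e\|_I)$ on $I$, Lemma 1 gives

$$\sup_I|\bar z|\le C(\|g_1\|_I+\|h_1\|_I+\|e\|_I).$$

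Covering $[0,T]$ by such intervals with bounded overlap yields

$$\|\bar z\|\le C(X+\eta).\tag{15}$$

Next, center the Lyapunov function at the initial estimate by setting $V_0=e^TPe+\lambda z^T\Gamma^{-1}z$. Then $V_0(0)=0$, and for small $|\beta|$,

$$\dot V_0=-e^TQe+2\lambda\beta\,e^TPB\,[\rho+O(|e|)]\le-\tfrac12e^TQe+2\lambda\beta\,e^TPB\rho.\tag{16}$$

Substitute $\rho=\dot G+h$, integrate by parts, and use (14). For every $t\le T$,

$$\int_0^te^TPB\rho=\big[e^TPB\,G\big]_0^t+\int_0^te^TPB\,h-\lambda B^TPB\int_0^t\big(\tilde kG\dot G+\tilde kGh+G\bar z^T\zeta_r\big)+O(\|G\|\,\|e\|).$$

Here $\int\tilde kG\dot G=[\tilde kG^2/2]-\int\dot z_\xi G^2/2$. By (12), (15) and the Cauchy–Schwarz inequality, every term is $O(\eta(X+\eta))$. Integrating (16) gives $X^2\le C\eta(X+\eta)$, and so $X\le C\eta$.

Choose $\eta$ so that this bound is at most $|\beta|/2$. Then $|\tilde k|\ge|\beta|/2$ throughout $[0,T]$. The claim follows from (12), (14) and (15). ∎

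**Theorem 2:** Consider the pendulum with $d=\nu=0$ and the controller (10). Fix any tuning, and take the plant $p_\lambda$ with $\lambda\ne1$ sufficiently close to 1. Here the constants may also depend on $\lambda$.

(a) For every sufficiently large $T$, some $(\pi,x_0)\in\Pi_s$ gives $\|u-u^*\|^2_{[0,T]}\ge cF_s(T)$.

(b) For finite $s$, there is a single pair $(\pi,x_0)\in\Pi_s$ such that

$$\|u-u^*\|_{[0,T]}^2\ge c\,T^{1/(s+1)}/\log^2T\quad\text{for all sufficiently large }T.$$

Only the initial state in this pair depends on the tuning and on $\lambda$.

*Proof:* (a) Use the ripple policy with $\omega=\omega_s(T)$, so that $a\sqrt T=a_0\omega$. By (9), the norms of $G$ and $h$ in Lemma 3 are at most $Ca_0$, while $\|\rho\|\ge ca_0\omega$. Choose $a_0$ with $Ca_0\le\eta$ and apply that lemma.

(b) We make the reference spiral slowly through ripples of increasing frequency. Let $\Lambda$ be smooth, supported in $(-\frac12,\frac12)$, and equal to 1 on $[-\frac14,\frac14]$. Fix a large integer $j_0$. Where $\mathcal E>\frac12$, put $K=1/(\mathcal E-\frac12)$ and

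$$S=\sum_{j\ge j_0}2^{-(s+1)j}\Lambda(K-j)\sin(2^jx_1).$$

Elsewhere put $S=0$. Let $\iota(\mathcal H)=2^{-(2s+2)/(\mathcal H-1/2)}$ for $\mathcal H>\frac12$, and $\iota=0$ otherwise. This function is smooth.

The terms of $S$ have disjoint supports. On the ball $|x|\le M$, the derivatives of order $i\le s+1$ of the $j$th term are $O(2^{-(s+1)j}(2^j+j^2)^i)$. Thus $S$ has bounded Lipschitz derivatives through order $s$, and $D=1+O(2^{-j_0})$. So (6) defines an $s$-regular policy.

Start at $x_0=(0,\sqrt{1+2/j_1})$, where $j_1\ge j_0$ is an integer. By (7), $\mathcal H$ stays in $(\frac12,\frac12+\frac1{j_1}]$, and hence $|x_r|<2$. The variable $J=1/(\mathcal H-\frac12)$ satisfies

$$J(0)=j_1,\qquad\dot J=J^22^{-(2s+2)J}Dx_{r,2}^2.\tag{17}$$

On the support of the $j$th term, $|\mathcal H-\mathcal E|\le C2^{-2j}$, so $|K-J|\le Cj^22^{-2j}\le\frac18$. Off these supports, $K=J$. Along the reference it follows that

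$$|\rho|\le C2^{-sJ},\qquad|G|+|h|\le C2^{-(s+1)J}.$$

Lemma 1 therefore applies. In particular, $\int_Ix_{r,2}^2\ge c$ on every interval of length $\tau$.

Let $T_j=2^{(2s+2)j}/j^2$. By (17), the time spent with $|J-j|\le\frac12$ is at most $CT_j$. For $j>j_1$, the time spent with $|J-j|\le\frac18$ is at least $cT_j$. Consequently, on $[0,\infty)$,

$$\|G\|_\infty^2+\|G\|^2+\|h\|^2\le C\sum_{j\ge j_1}j^{-2}\le\eta^2$$

once $j_1$ is large. So Lemma 3 applies for every $T\ge\tau$.

While $|J-j|\le\frac18$, we have $|K-j|\le\frac14$, and (8) holds with $\omega=2^j$ and $a=2^{-sj}$. By Lemma 1, for large $j$ this stage contributes at least $c2^{-2sj}T_j=c4^j/j^2$ to $\|\rho\|^2$. It ends by time $C_1T_j$, for a constant $C_1$.

Given a large $T$, take the largest $j$ with $C_1T_j\le T$. Then $4^j\ge cT^{1/(s+1)}$ and $j\le C\log T$. Lemma 3 completes the proof. ∎

Each policy used here is optimal in the simulator for the cost $(u-\pi(x))^2$, so it meets the optimality assumption of [1]. The state error has finite energy and tends to zero, but in part (b) the input error has infinite energy.

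## IV. LIMITS ON ALL ONLINE POLICIES

A different adaptive law could avoid Theorem 2 by differentiating exact measurements. We now show that perturbations of arbitrarily small fixed energy remove this possibility. Better worst-case performance must then be paid for on the nominal plant.

### A. Lower Bound

**Theorem 3:** For the pendulum under A1–A3, there are $c,T_0>0$, independent of $\sigma$, such that every deterministic causal controller satisfies

$$W_T\ge c\,\sigma^2F_s\!\left(\frac{T}{1+N_T}\right)\qquad\text{for }T\ge T_0.$$

*Proof:* We may assume that $N=N_T$ is finite. Put $\omega=\omega_s(T/(1+N))$. If $\omega<\omega_0$, then $T/(1+N)\le C$. For large $T_0$ this gives $W_T\ge N\ge1$, which suffices.

Otherwise, use the ripple policy of frequency $\omega$, with $a_0$ fixed. Its amplitude satisfies

$$a\sqrt T=a_0\omega\sqrt{1+N}.\tag{18}$$

Let $(x^0,u^0)$ be the controller's run on the unperturbed nominal plant, and put $v=u^0-\kappa^T\zeta(x^0)$. This run has regret at most $N$, and $\zeta$ is globally Lipschitz. Hence $\|v-\rho\|\le C\sqrt N$, where $\rho$ is evaluated along $x_r$.

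For $\lambda$ near 1, define $\Delta=(\Delta_1,\Delta_2)$ by

$$\dot\Delta_1=\Delta_2,\qquad\dot\Delta_2=-\Delta_1-2\Delta_2+(\lambda-1)v,\qquad\Delta(0)=0.$$

Write $v=\dot G+(h+v-\rho)$. The filter is stable, and its response to $\dot G$ is bounded in terms of $G$ by one integration by parts. Thus (9) and (18) give

$$\|\Delta\|+\|\Delta\|_\infty\le C|\lambda-1|\big(\sqrt N+a\sqrt T/\omega\big)\le C|\lambda-1|\sqrt{1+N}.$$

Write $p_\lambda=(\alpha_\lambda,\lambda)$, and set

$$x^1=x^0+\Delta,\qquad\nu=-\Delta,\qquad d=\alpha_\lambda^T[\zeta(x^0)-\zeta(x^1)]-\Delta_1-2\Delta_2.$$

By (4), $x^1$ solves (1) with parameter $p_\lambda$, input $u^0$ and disturbance $d$. Its measurement is $x^1+\nu=x^0$. The controller therefore produces $u^0$ on this plant as well.

Since $|d|+|\nu|\le C|\Delta|$, assumptions A2 and A3 hold for $\lambda=1-c_0\sigma/\sqrt{1+N}$ with a small constant $c_0$. The same input must now approximate both ideal inputs. By (5), (9) and (18),

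$$2\sqrt{W_T}\ge\|u^0-u_1^*\|+\|u^0-u_\lambda^*\|\ge|1-1/\lambda|\,\|\rho\|\ge c\sigma\omega.\qquad∎$$

### B. A Matching Controller

We return to the general plant (1). We keep the feedback structure of (10), but change the estimator and add a probing phase of length $E$, where $E=0$ or $3\le E\le T$.

*Command.* Choose points at which the values of $\zeta$ form a basis of $\mathbb R^m$. Choose a smooth 1-periodic function $f$ such that $x_f=(f,\dots,f^{(n-1)})$ visits all these points, and visits one of them twice with different values of $f^{(n)}$. The components of $(\zeta(x_f),f^{(n)})$ are then linearly independent functions of time.

Let $\Lambda_E$ be a smooth cutoff supported in $(0,E)$ and equal to 1 on $[1,E-1]$, with derivatives bounded independently of $E$. Put $\Lambda_0=0$, and define

$$f_c=(1-\Lambda_E)x_{r,1}+\Lambda_Ef,\qquad x_c=(f_c,\dots,f_c^{(n-1)}),\qquad e_c=x-x_c.$$

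Thus $e_c(0)=0$, and $x_c=x_r$ for $t\ge E$.

*Feedback.* Let $b\in\mathbb R^n$ list the coefficients of $(d/dt+1)^{n-1}$, with $b_n=1$. Put $\alpha_H^T=-k_0b^T-b^TA_0$, where the constant $k_0>0$ is chosen below. Then $A_H$ is Hurwitz, with eigenvalues $-k_0,-1,\dots,-1$. Given an estimate $\hat p=(\hat\alpha,\hat\lambda)\in\mathcal P$, apply

$$u=\hat\lambda^{-1}\big[f_c^{(n)}-\hat\alpha^T\zeta(y)+\alpha_H^T(y-x_c)\big].\tag{19}$$

For $t\ge E$ this is the feedback in (10), with $y$ in place of $x$ and $\hat\theta=\theta(\hat p)$.

*Estimator.* Let $\varphi=(\zeta(y),u)$, and define

$$\dot\psi=-\psi+\varphi,\qquad\dot\varpi=-\varpi+y_n,\qquad Y=y_n-\varpi,$$

$$\hat p=\mathrm{proj}_{\mathcal P}(\bar p),\qquad\dot{\bar p}=\gamma\psi(Y-\hat p^T\psi).\tag{20}$$

The initial values are $\psi(0)=0$, $\varpi(0)=x_{0,n}$ and $\bar p(0)=p_r$. The gain is $\gamma=1$ before time $E$ and $\gamma=1/(1+E)$ afterwards. If $E>0$, then at time $E$ we reset $\bar p$ to the minimizer of $\|Y-q^T\psi\|_{[0,E]}$ over $q\in\mathcal P$. If there are several minimizers, we take the one closest to $p_r$.

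**Theorem 4:** Under A1–A3, there are $k_0$ and $C$, independent of $T$, $E$ and $\sigma$, such that the controller (19)–(20) has uniformly bounded state and input, and

$$N_T\le CE,\qquad W_T\le C\left[E+F_s\!\left(\frac T{1+E}\right)\right].$$

*Proof: Boundedness.* Let $\varsigma=b^Te_c=(d/dt+1)^{n-1}e_{c,1}$. Since $e_c(0)=0$, we have $\sup_{[0,t]}|e_c|\le C\sup_{[0,t]}|\varsigma|$. Until $|\varsigma|$ first reaches $|b|+1$, equations (1) and (19) give

$$\dot\varsigma=-k_0(\lambda/\hat\lambda)(\varsigma+b^T\nu)+O(1),$$

where the last term is bounded independently of $k_0$. The ratio $\lambda/\hat\lambda$ is bounded below, and $|b^T\nu|\le|b|$. For large $k_0$, the level $|b|+1$ therefore cannot be reached. Fix such a $k_0$. Then $x,u,\psi$ and $Y$ are uniformly bounded, and the solution exists on $[0,T]$.

*Estimation.* Let $\bar d=Y-p^T\psi$. The signal $\bar d-\nu_n$ starts at zero and satisfies

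$$\tfrac d{dt}(\bar d-\nu_n)=-(\bar d-\nu_n)+d-\nu_n+\alpha^T[\zeta(x)-\zeta(y)].$$

Hence $\|\bar d\|\le C\sigma$. Put $\tilde p=\hat p-p$ and $\tilde Y=\tilde p^T\psi$, and consider

$$U(\bar p)=\tfrac12|\bar p-p|^2-\tfrac12\mathrm{dist}(\bar p,\mathcal P)^2.$$

Convexity of $\mathcal P$ gives $\nabla U=\tilde p$ and $U\ge\frac12|\tilde p|^2$, with equality when $\bar p\in\mathcal P$. Along (20),

$$\dot U=\gamma\tilde Y(\bar d-\tilde Y)\le\tfrac\gamma2(\bar d^{\,2}-\tilde Y^2).$$

Consider either of the phases $[0,E)$ and $[E,T]$. Each starts with $\bar p\in\mathcal P$. If it also starts with $|\tilde p|^2\le C\gamma$, then throughout the phase

$$|\tilde p|^2\le C\gamma,\qquad\|\tilde Y\|+\|\dot{\hat p}\|\le C.\tag{21}$$

The last bound uses the fact that the projection is 1-Lipschitz. The starting condition holds at time zero, because $\gamma=1$ there.

*Tracking.* By (19) and the definition of $\psi$,

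$$\dot e_c=A_He_c-B\tilde p^T\varphi+O(|d|+|\nu|),\qquad\tilde p^T\varphi=\dot{\tilde Y}+\tilde Y-\dot{\hat p}^T\psi.$$

Thus $e_c+B\tilde Y$ solves a system with matrix $A_H$, a bounded initial value, and an input of size $O(|\tilde Y|+|\dot{\hat p}|+|d|+|\nu|)$. On any phase where (21) holds,

$$\|e_c\|\le C.\tag{22}$$

*Probing.* Suppose $E\ge3$. Define the periodic signal

$$\varphi_f=\big(\zeta(x_f),\,[f^{(n)}-\alpha^T\zeta(x_f)]/\lambda\big),$$

and let $\psi_f$ be the periodic solution of $\dot\psi_f=-\psi_f+\varphi_f$. On $[1,E-1]$, equation (1) gives

$$\varphi-\varphi_f=(0,\dot e_{c,n}/\lambda)+O(|e_c|+|d|+|\nu|).$$

Filtering this identity and using (22) yields $\|\psi-\psi_f\|_{[1,E-1]}\le C$.

The components of $\varphi_f$ are linearly independent, and hence so are those of $\psi_f$. By periodicity and compactness of $\mathcal P$, every vector $q$ satisfies

$$\|q^T\psi\|_{[0,E]}\ge(c\sqrt E-C)|q|.$$

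The least-squares reset gives $\|\tilde p(E)^T\psi\|_{[0,E]}\le2\|\bar d\|\le C$. Hence $|\tilde p(E)|^2\le C/(1+E)$; for bounded $E$ this follows simply from boundedness of $\mathcal P$. So (21) and (22) also hold on $[E,T]$.

*Regret.* The interval $[0,E]$ contributes at most $CE$. On $[E,T]$, put $\vartheta=\theta(\hat p)-\theta(p)$. The map $\theta$ is Lipschitz on $\mathcal P$, so $|\vartheta|^2\le C/(1+E)$ and $\|\dot\vartheta\|\le C$. By (19) and (3),

$$u-u^*=\vartheta^T\Phi_r+O(|e|+|\nu|),\qquad\vartheta^T\Phi_r=\dot e_n/\lambda+O(|e|+|d|+|\nu|).$$

Lemma 2 with $\gamma=1/(1+E)$ proves the bound on $W_T$.

On the unperturbed nominal plant, $\bar d=0$ and $\hat p\equiv p_r$, including at the reset. Then $e_c\equiv0$, and no regret accrues after time $E$. This proves the bound on $N_T$. ∎

### C. The Resulting Rates

**Corollary 1:** For the pendulum under A1–A3, with $\sigma$ fixed and $T\to\infty$, the worst-case regret has the following orders. Each entry is both an upper and a lower bound. Controllers are deterministic and may know $T$.

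| Controller | Perturbations | Finite $s$ | Analytic |
|---|---|---|---|
| MRAC-RL, any fixed tuning | none | $T^{1/(s+1)}$ | $\log^2T$ |
| Best transparent controller | A3 | $T^{1/(s+1)}$ | $\log^2T$ |
| Best of all controllers | A3 | $T^{1/(s+2)}$ | $\log^2T$ |

More generally, let $s$ be finite and $0\le N\le T^{1/(s+2)}$. The least $W_T$ among controllers with $N_T\le N$ has order $(T/(1+N))^{1/(s+1)}$.

*Proof:* The first row is Theorems 1 and 2(a). The second follows from Theorems 3 and 4 with $N_T=E=0$.

For the third row, use $N_T\le W_T$ in Theorem 3. For finite $s$ this gives $(1+W_T)W_T^{s+1}\ge cT$, which Theorem 4 matches with $E=T^{1/(s+2)}$. For $s=\mathrm{an}$, either $W_T\ge\sqrt T$ or $W_T\ge cF_{\rm an}(T/(1+\sqrt T))$. Both imply $W_T\ge c\log^2T$, which Theorem 4 matches with $E=0$.

For the last statement, the lower bound is Theorem 3. The upper bound is Theorem 4 with $E=N/C$ for a large constant $C$, or with $E=0$ if this number is below 3. ∎

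For Lipschitz policies, the best transparent controller thus has regret of order $T^{1/2}$, and probing lowers this to $T^{1/3}$. For analytic policies, probing changes at most the constant.

## V. SUMMARY & CONCLUSIONS

We have determined how far the finite-energy tracking guarantee of MRAC-RL extends to the control input. On the pendulum, the worst-case regret is unbounded, and its order is set by the smoothness of the trained policy. Under finite-energy perturbations, no deterministic transparent controller improves that order, and a filtered version of MRAC-RL attains it. For policies of finite smoothness, excitation improves the order at a nominal cost that Theorems 3 and 4 determine up to constants.

The results concern continuous-time operation without input limits. The benchmark is the ideal model-matching input, which need not minimize a general cost on the target plant. The lower bounds range over a smoothness class and do not describe the policies produced by a particular training algorithm. Theorem 3 uses both sensor noise and a disturbance, and it does not cover randomized controllers facing perturbations fixed in advance. Sharp rates for such controllers, and for sampled implementations, remain open.
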